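# The Optimal Noise Amplification Exponent of Pilot Patterns for Sparse Channel Estimation in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—When an $S$-sparse channel of length $L$ is measured on $P$ of $N$ subcarriers, the worst-case noise amplification is governed by the smallest eigenvalue $\lambda_S$ of the $S$-column Gramian matrices. In this work, we study $\lambda_S$ for very long channels, assuming that $N\ge L$ is prime or that $N\ge L^2$. For $2CS^3\le P\le\log L$, we prove that the best pilot pattern has $\lambda_S$ between $L^{-2(S-1)/(P-CS^3)}$ and $L^{-2(S-1)/(P-1)}$, up to a factor $(S\log L/P)^{O(S)}$, where $C$ is absolute. Equally spaced taps force the upper bound for every pattern, and random patterns achieve the lower bound with high probability. For fixed $S$ and $P$ proportional to $\log L$, we also find the exact limit of $\lambda_S$ for a random pattern as the value of an entropy-constrained problem. It shows that, for $S\ge3$, equally spaced taps are no longer the worst case when $P/\log L$ is large.**

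***Index Terms*—Compressed sensing (CS); orthogonal frequency division multiplexing (OFDM); pilot design; Freiman dimension; Turán–Nazarov inequality.**

## I. Introduction

CS allows an OFDM receiver to estimate a long sparse channel from few pilots. The measurement matrix is a partial discrete Fourier transform (DFT) matrix whose rows are chosen by the designer, usually by searching for small mutual coherence [1]. Tsai, Chu and Huang [2] took as their objective the smallest eigenvalue of the Gramian matrix on the channel support. They bounded it by a trace inequality whose worst case is a channel with equally spaced taps. This leaves two questions. How large can the eigenvalue be made? Are equally spaced taps the worst case for the eigenvalue itself?

For random rows, the known sufficient conditions come from the restricted isometry property (RIP) [3]–[5]. Burstein, Iosevich and Krause [6] showed that $O(S\log(2S)\log(2eN/S))$ rows suffice. This order is necessary for random rows of Walsh matrices over a wide range [7], and order $S\log N$ is necessary for random rows of certain DFT matrices [8]. The sufficient conditions have unspecified constants, and they give no eigenvalue bound below the RIP threshold.

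Sharp exponents for a fixed number of rows are known from super-resolution, where the rows are consecutive. With $L=N$, the smallest eigenvalue then has order $L^{-2(S-1)}$ [9]–[11]. We are not aware of a corresponding result for general $S$ and optimally placed rows.

In this work, we assume that $N\ge L$ is prime or that $N\ge L^2$, and we obtain three results.

1) For fixed $S$ and $P\ge2CS^3$, optimal placement reduces the exponent $2(S-1)$ to $2(S-1)/(P-O(S^3))$. Equally spaced taps are the worst case to this accuracy (Theorem 1). The bounds are non-asymptotic and hold for $P\le\log L$.

2) For fixed $S$ and $\log L/P\to\kappa\in(0,\infty)$, we determine the limit of the whole set of Gramian matrices of a random pattern, and hence of its smallest eigenvalue (Theorem 2).

3) For $S\ge3$ and small $\kappa$, equally spaced taps are not the worst case for a random pattern. For large $S$, random pilots are strictly worse than Gaussian measurements at both small and large $\kappa$ (Theorem 3).

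Theorem 1 builds on Nazarov's proof of the Turán lemma [12], which removes the terms of an exponential sum one at a time by differentiation. Differentiation is used similarly for Mahler measures in [13]. The new step is to match differentiation against the Freiman dimension [14] of the support. There are about $L^r$ supports of dimension $r$, and on each of them a single derivative removes $r$ taps. The cost of the union bound is therefore one factor $L$ per tap, whatever the support. Theorem 2 is an analogue for tori of the threshold theorem for random linear codes in [15].

## II. Preliminaries

### A. System Model

Write $e(\theta)=\exp(2\pi i\theta)$ and $\mathbb T=\mathbb R/\mathbb Z$. Logarithms are natural, and $C,C_1,\dots$ are absolute constants. A pilot pattern is a set $\Omega=\{\Omega_1,\dots,\Omega_P\}\subset\mathbb Z_N$, and we put $t_p=-\Omega_p/N$. With equal-power pilots, the normalized received vector is

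$$\mathbf R=\mathbf\Phi\mathbf h+\mathbf z,\qquad \Phi_{p,a}=P^{-1/2}e(at_p),\quad 0\le a<L. \tag{1}$$

Throughout, $2\le S\le\min(P,L)$, and

$$N\ge L\text{ is prime},\quad\text{or}\quad N\ge L^2. \tag{2}$$

### B. CS-based Reconstruction

For a support $A\subset\{0,\dots,L-1\}$, let $\mathbf G_A$ be the Gramian matrix of the corresponding columns. For $x\in\mathbb C^A$,

$$x^H\mathbf G_Ax=\frac1P\sum_p|f_x(t_p)|^2,\qquad f_x(t)=\sum_{a\in A}x_ae(at). \tag{3}$$

Translating $A$ does not change $\mathbf G_A$. Define

$$\lambda_S(\Omega)=\min_{|A|=S}\lambda_{\min}(\mathbf G_A), \tag{4}$$

and let $\lambda_S^{\rm eq}(\Omega)$ be the same minimum over the equally spaced supports $\{0,q,\dots,(S-1)q\}$.

Suppose that $\|\mathbf z\|_2\le\sigma$. With known support, the worst-case least squares error is $\sigma/\sqrt{\lambda_S}$. With unknown support, the best worst-case error of any estimator lies between $\sigma/\sqrt{\lambda_{2S}}$ and $2\sigma/\sqrt{\lambda_{2S}}$ (compare [10]). For the upper bound, output any $S$-sparse channel consistent with the data. For the lower bound, write an extremal $2S$-sparse vector as the difference of two channels.

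### C. Random Pilot Patterns

A *random pattern* is a uniformly distributed $P$-element subset of $\mathbb Z_N$. In the proofs we draw the pilots independently. This changes any probability by at most $P^2/N$.

## III. Proposed Pilot Pattern Design Criterion

### A. Conventional Criteria and a Limit for Every Pattern

Let $\phi'_1,\phi'_2,\dots$ be the correlations $P^{-1}\sum_pe(\ell t_p)$, $1\le\ell<L$, in order of decreasing magnitude. The coherence is $|\phi_1'|$. The criterion of [2] is $\mathbb W=\sum_{m<S}(S-m)|\phi'_m|^2$, and it guarantees $\lambda_S\ge1-\sqrt{2\mathbb W(1-1/S)}$. For fixed $P$ and growing $L$, the following lemma with $S=2$ shows that the coherence tends to one. For $S\ge3$, this guarantee then becomes negative.

*Lemma 1:* Every pilot pattern satisfies

$$\lambda_S\le\lambda_S^{\rm eq}\le(16\pi)^{2(S-1)}L^{-2(S-1)/(P-1)}. \tag{5}$$

*Proof:* Let $Q=\lfloor(L-1)/(S-1)\rfloor\ge L/(2S)$ and $m=\lfloor Q^{1/(P-1)}\rfloor$. Since $(2S)^{1/(P-1)}\le4$, we have $m\ge L^{1/(P-1)}/8$. Dirichlet's approximation theorem gives $1\le q\le Q$ such that each $q(t_p-t_1)$ is within $1/m$ of an integer. The polynomial $(e(qt)-e(qt_1))^{S-1}$ has equally spaced support and coefficient norm at least one. Its magnitude at every pilot is at most $(2\pi/m)^{S-1}$. ■

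### B. Properties of the Measurement Matrix

Fix an integer $s\ge1$ with

$$(Ss)^S<L. \tag{6}$$

Let $X$ be a nonempty support with $|X|\le S$. A *relation* on $X$ is a vector $n\in\mathbb Z^X$ satisfying

$$\|n\|_\infty\le s,\qquad \sum_an_a=0,\qquad \sum_an_aa\equiv0\pmod N.$$

Let $V(X)\subset\mathbb R^X$ be the orthogonal complement of the relations. It is a rational subspace containing the all-ones vector $\mathbf 1$. Its image in $\mathbb T^X$ is a torus, whose Haar probability measure we denote by $\mu_X$. We call $r(X)=\dim V(X)-1$ the *dimension* of $X$. These objects are invariant under translation of $X$.

*Lemma 2:* Assume (2) and (6).

(a) Let $u$ be a trigonometric polynomial on $\mathbb T^X$ of degree at most $s$ in each variable, invariant under translation along $\mathbf 1$. For a uniformly random pilot $t$, we have $\mathbb E\,u((at)_{a\in X})=\int u\,d\mu_X$.

(b) Up to translation, at most $S(2s+1)^{S^2}L^r$ supports have dimension $r$.

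(c) If $|X|\ge2$, then $r(X)\ge1$. For each $a_0\in X$, some $v\in V(X)$ has $v_{a_0}=1$, $\|v\|_\infty\le S$, and at least $r(X)$ zero entries.

*Proof:* If $N\ge L^2$, every relation holds over $\mathbb Q$, because $SsL<N$. Thus in both cases of (2), the relations are linear equations over a field $\mathbb F$, namely $\mathbb Q$ or $\mathbb Z_N$. Choose a maximal set of relations that is linearly independent over $\mathbb Q$. It has a maximal minor $\Delta$ with $0<|\Delta|\le(Ss)^S<N$, so $\Delta\ne0$ in $\mathbb F$. (For the empty set, take $\Delta=1$.)

If an integer vector $n$ lies in the span of the relations, Cramer's rule writes $\Delta n$ as an integer combination of them. Hence such an $n$ is itself a relation whenever $\|n\|_\infty\le s$. Each character of $u$ therefore has mean one on both sides of (a) if it is a relation, and mean zero otherwise.

For (b), translate so that $\min X=0$. Since relations have coordinate sum zero, the minor can be chosen to avoid the column of the delay $0$. The size of $X$, the chosen relations, and the $r$ other delays outside the minor then determine $X$.

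For (c), the difference of two unit vectors is not a relation, so it is not in the span of the relations. Thus $r=r(X)\ge1$. On the $r$-dimensional space $\{w\in V(X):w_{a_0}=0\}$, choose $r$ coordinate functionals $b_1,\dots,b_r$ whose determinant has the largest magnitude. Let $w$ equal one at these coordinates. Cramer's rule gives $\|w\|_\infty\le r$. Take $v=\mathbf 1-w$. ■

For $\theta\in\mathbb T^X$, put $F_x(\theta)=\sum_ax_ae(\theta_a)$, so that $f_x(t)=F_x((at)_a)$. Let $vx$ denote the entrywise product. Then $2\pi iF_{vx}$ is the derivative of $F_x$ along $v$. The next lemma is the logarithmic derivative estimate used in [12], transferred to our torus.

*Lemma 3:* For $v\in V(X)$ and $y>0$,

$$\mu_X\{|F_{vx}|>y|F_x|\}\le8\|v\|_\infty/y. \tag{7}$$

*Proof:* By rational approximation, Fatou's lemma and scaling, we may assume that $v$ is an integer vector. Put $n=\|v\|_\infty$. We may also assume $y\ge8n$. By invariance of $\mu_X$, it suffices to prove the bound on each circle $\tau\mapsto\theta+\tau v$.

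On this circle, $F_x=z^{-n}p(z)$, where $z=e(\tau)$ and $p$ has degree $d\le2n$. If $p=0$, the set is empty. Otherwise, summing over the roots $\zeta$ of $p$,

$$\frac{F_{vx}}{F_x}=\sum_\zeta\frac z{z-\zeta}-n=\frac d2-n-h_1(z)+\overline{h_2(z)},$$

where

$$h_1=\frac12\sum_{|\zeta|\ge1}\frac{\zeta+z}{\zeta-z},\qquad h_2=\frac12\sum_{|\zeta|<1}\frac{1+\bar\zeta z}{1-\bar\zeta z}.$$

Both functions are analytic with nonnegative real part in the unit disc, and $h_1(0)+h_2(0)\le n$. For $c>0$, the bounded analytic function $h_j/(h_j+c)$ has nonnegative real part, which is at least $1/2$ where $|h_j|\ge c$. By the mean value property, that part of the circle has measure at most $2h_j(0)/c$. Finally, $|F_{vx}/F_x|>y$ forces $|h_j|\ge y/4$ for some $j$. ■

### C. Upper Bound of Reconstruction Error

We first bound the effect of one differentiation at the pilots, uniformly over all channels.

*Lemma 4:* Let $B\ge S^S$ and $s=\lceil B^5\rceil$, and assume (2) and (6). For independent pilots, the following holds with probability at least $1-e^{-P}$. For every $X$ with $|X|\le S$, every $v\in V(X)$ with $\|v\|_\infty\le S$, and every $x$ with $\|x\|_1,\|vx\|_1\le B$,

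$$\sum_p\log\frac{1+|f_{vx}(t_p)|}{1+|f_x(t_p)|}\le r(X)\log L+C_1S^2\log B+P\log(C_1S\log B). \tag{8}$$

*Proof:* Let $U=(1+|F_{vx}|)/(1+|F_x|)$. Then $U\le1+B$, and $U>y\ge1$ implies $|F_{vx}|>y|F_x|$. Lemma 3 gives

$$\int U\,d\mu_X\le1+8S\log(1+B).$$

The function $U$ is invariant along $\mathbf 1$ and has Lipschitz constant $O(B^2)$ in each variable. Its product Fejér mean of degree $s$ therefore approximates it uniformly within $O(SB^2/\sqrt s)=O(1)$. By Lemma 2(a), $\mathbb E\,U((at)_a)=O(S\log B)$. By independence, the product of the values of $U$ at the pilots has expectation at most $(O(S\log B))^P$.

For each $X$, choose a maximal $1$-separated subset of the allowed pairs $(x,vx)$ in the $\ell_1$ norm. It has at most $(1+4B)^{4S}$ elements. Replacing a pair by a nearest chosen pair changes $U$ by a factor of at most four. By Lemma 2(b), the supports of dimension $r$ contribute at most $L^rB^{O(S^2)}$ chosen pairs. Markov's inequality and a union bound over these pairs and over $r<S$ give (8). ■

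*Theorem 1:* There is an absolute constant $C$ with the following property. Assume (2) and $2CS^3\le P\le\log L$, and put $\kappa=\log L/P$. With probability at least $1-e^{-P/2}$, a random pattern satisfies

$$\lambda_S(\Omega)\ge(S\kappa)^{-CS}\,L^{-2(S-1)/(P-CS^3)}. \tag{9}$$

Conversely, every pattern satisfies (5).

*Proof:* For a large constant $C_2$, define $M$ and $B$ by

$$\log M=\frac{(S-1)\log L}{P-C_1S^3}+C_2S\log(2S\kappa),\qquad B=S^SM. \tag{10}$$

If $C\ge C_1$, then $\log B\le(2C_2+4)S^2\kappa$. Also $S\lceil B^5\rceil\le B^6$. Thus (6) holds when $C$ is large in terms of $C_2$. The conclusion of Lemma 4 holds for a random pattern except with probability $e^{-P}+P^2/N\le e^{-P/2}$. Assume that it holds.

Let $|A|=S$ and $0\ne x\in\mathbb C^A$. Scale $x$ so that $|x_{a_0}|=\|x\|_\infty=M$. Start with $X_0=A$ and $x^{(0)}=x$. While $|X_j|\ge2$, choose $v$ by Lemma 2(c) for $X_j$ and $a_0$, and put

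$$x^{(j+1)}=vx^{(j)},\qquad X_{j+1}=\{a\in X_j:v_a\ne0\}.$$

Step $j$ removes at least $r(X_j)\ge1$ taps and preserves the coefficient at $a_0$. Hence there are at most $S-1$ steps, all the vectors have $\ell_1$ norm at most $B$, and

$$\sum_jr(X_j)\le S-1. \tag{11}$$

The final polynomial has constant magnitude $M$. Summing (8) over the steps yields

$$\sum_p\log(1+|f_x(t_p)|)\ge P\log M-(S-1)\log L-C_1S^3\log B-SP\log(C_1S\log B).$$

By (10) and $C_1S^3\le P/2$, the right side is at least

$$SP\Big[\frac{C_2}2\log(2S\kappa)-\frac12\log S-\log\big(C_1(2C_2+4)S^3\kappa\big)\Big].$$

For large $C_2$, this exceeds $P\log2$. Jensen's inequality shows that the average of $|f_x(t_p)|$, and hence of its square, is at least one. Since $\|x\|_2^2\le SM^2$, we obtain $\lambda_S\ge1/(SM^2)$. This gives (9). ■

### D. Proposed Pilot Pattern Design Criterion

In the range of Theorem 1, we propose to evaluate a pattern by $\lambda_S^{\rm eq}$. This requires the correlations and at most $L/(S-1)$ Toeplitz eigenvalue problems of order $S$. By (5) and (9), all but a fraction $e^{-P/2}$ of the patterns satisfy

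$$\log\frac1{\lambda_S},\ \ \log\frac1{\lambda_S^{\rm eq}}\ =\ 2(S-1)\kappa\big(1+O(S^3/P)\big)+O(S\log(S\kappa)). \tag{12}$$

A pattern maximizing $\lambda_S$ satisfies (12) as well. Thus, when $P/S^3$ and $\kappa/\log S$ are large, random patterns are optimal to leading order, and equally spaced taps predict their performance. The metric is not a lower bound for an arbitrary pattern.

*Corollary 1:* Fix $S$, and let $L\to\infty$ subject to (2).

(a) Let $P_{\min}$ be the least size of a pattern with $\lambda_S\ge\epsilon$, for fixed $\epsilon$. Both the lower and the upper limit of $P_{\min}/\log L$ equal

$$\frac{2(S-1)+o(1)}{\log(1/\epsilon)}\qquad(\epsilon\to0).$$

(b) For fixed $P\ge16CS^3$ and unknown support, the least worst-case error over all patterns and estimators is $\sigma L^{\beta}$, where

$$\frac{2S-1}{P-1}-o(1)\le\beta\le\frac{2S-1}{P-8CS^3}+o(1).$$

*Proof:* For (a), use (5) for necessity. For sufficiency, use (9) with $P\sim\log L/\kappa$ and $2(S-1)\kappa=(1-o(1))\log(1/\epsilon)$. For (b), apply Theorem 1 with $2S$ taps and use Section II-B. ■

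## IV. Performance Evaluation

We now evaluate random patterns exactly. In this section, $S$ is fixed, (2) holds, $L\to\infty$, and $\log L/P\to\kappa\in(0,\infty)$. Implied constants may depend on any fixed parameter.

### A. Limit of the Gramian Matrices

Let $D(\nu)$ be the relative entropy of a probability measure on a torus with respect to Haar measure. Call $\nu$ on $\mathbb T^r$ *$\kappa$-admissible* if

$$D(\pi_*\nu)\le\kappa k\quad\text{for every $k\ge1$ and every integer $k\times r$ matrix $\pi$ of rank $k$}. \tag{13}$$

For distinct points $\xi_1,\dots,\xi_S\in\mathbb Z^r$, put

$$\mathbf G(\xi,\nu)_{j,l}=\int e((\xi_l-\xi_j)\cdot\theta)\,d\nu(\theta).$$

Let $\mathcal G$ be the closure of the set of these matrices, over all $1\le r<S$, all $\xi$, and all admissible $\nu$. Define $\mathcal G^{\rm eq}$ in the same way with $r=1$ and $\xi=(0,\dots,S-1)$. Let $\Lambda_S(\kappa)$ and $\Lambda_S^{\rm eq}(\kappa)$ be the minima of $\lambda_{\min}$ on these compact sets.

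*Theorem 2:* For a random pattern, the set of matrices $\mathbf G_A$ over all ordered supports of size $S$ converges in probability to $\mathcal G$ in Hausdorff distance. The set over equally spaced supports converges to $\mathcal G^{\rm eq}$. In particular,

$$\lambda_S\to\Lambda_S(\kappa),\qquad\lambda_S^{\rm eq}\to\Lambda_S^{\rm eq}(\kappa)\qquad\text{in probability}.$$

*Proof:* In this proof, a relation of an integer vector $b$ is a nonzero integer vector $n$ with $n\cdot b\equiv0\pmod N$. Its height is $\|n\|_\infty$. As in Lemma 2, if $\|b\|_\infty=O(L)$, then relations of bounded height are equations over $\mathbb F$ for large $L$, and every fixed nonzero integer is invertible in $\mathbb F$.

*1) Every Gramian matrix is close to $\mathcal G$.* It suffices to prove almost sure convergence along any sequence in which the $m$-th value of $P$ is at least $m$. The Donsker–Varadhan formula states that

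$$D(\nu)=\sup_\rho\int\log\rho\,d\nu, \tag{14}$$

where $\rho$ runs over the positive continuous functions of mean one. A countable dense family of trigonometric polynomials suffices.

Fix such a polynomial $\rho$ on $\mathbb T^k$, and rational numbers $K,\eta>0$. If $c\in\mathbb Z^k$ has no relation in the spectrum of $\rho$, then $\mathbb E\prod_p\rho(ct_p)=1$. By Markov's inequality,

$$\frac1P\sum_p\log\rho(ct_p)\le k\kappa+\eta \tag{15}$$

for all such $c$ with $\|c\|_\infty\le KL$, except with probability $e^{-\eta P+o(P)}$. By the Borel–Cantelli lemma, almost surely (15) holds eventually for each choice of $k,\rho,K,\eta$.

Take any sequence of supports, and put $d=(a_j-a_1)_{j\ge2}$. Pass to a subsequence along which each nonzero integer vector is either eventually always or eventually never a relation of $d$. Those of the first kind, together with zero, form a subgroup $\Gamma$. The quotient $\mathbb Z^{S-1}/\Gamma$ is torsion-free, so we identify it with $\mathbb Z^r$.

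Let $\xi_1=0$, and let $\xi_2,\dots,\xi_S$ be the images of the unit vectors. These points are distinct because the delays are. Lift the basis of $\mathbb Z^r$ and take inner products with $d$. This gives $b\in\mathbb Z^r$ with $\|b\|_\infty=O(L)$. Eventually $a_j-a_1\equiv\xi_j\cdot b$, and eventually $b$ has no relation of any given height.

Pass to a further subsequence on which the empirical measure of the points $bt_p$ converges weakly to some $\nu$. Applying (15) with $c=\pi b$, and then (14), shows that $\nu$ is admissible. The Gramian matrices converge to $\mathbf G(\xi,\nu)\in\mathcal G$. For equally spaced supports, take $b=q$.

*2) Every point of $\mathcal G$ is approached.* By compactness, it suffices to treat one matrix $\mathbf G(\xi,\nu)$ from a dense family. Convolve $\nu$ with a Fejér kernel and mix it with a little Haar measure. By convexity of $D$, we may thus assume that $\nu$ has a positive polynomial density $\rho$ and is $\kappa'$-admissible for some $\kappa'<\kappa$.

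For a rational subspace $H\subset\mathbb R^r$, let $\rho_H$ be the part of the Fourier series of $\rho$ with frequencies in $H$. It is the average of $\rho$ along the torus with tangent space $H^\perp$, so it is positive. There are only finitely many distinct functions $\rho_H$. Taking the rows of $\pi$ to be a basis of $H\cap\mathbb Z^r$ gives

$$D_H:=\int\rho\log\rho_H=D(\pi_*\nu)\le\kappa'\dim H. \tag{16}$$

Fix $\eta>0$ and $0<\eta'<\eta^2/(4S^2)$. We will choose a large height $s$, and then a much larger height $s'$. For a small constant $c_0>0$, let $\mathcal B$ consist of the integer vectors $b\in[1,c_0L]^r$ with no relation of height at most $s'$. Each relation excludes $O(L^{r-1})$ vectors, so $|\mathcal B|$ has order $L^r$. After a translation, $(\xi_j\cdot b)_j$ is a valid support $A_b$.

Let $E_b$ be the event that $\|\mathbf G_{A_b}-\mathbf G(\xi,\nu)\|\le\eta$ and that

$$\sum_p\log\rho_H(bt_p)\le P(D_H+\eta')\quad\text{for all }H.$$

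Define

$$Z=\sum_{b\in\mathcal B}1_{E_b}\prod_p\rho(bt_p).$$

The weight $\prod_p\rho(bt_p)$ defines a probability law under which the pilots are independent. Under this law, the mean of any fixed continuous function of $bt_p$ is arbitrarily close to its $\nu$-mean when $s'$ is large, by polynomial approximation. Chebyshev's inequality then gives $\mathbb EZ\ge|\mathcal B|/2$ for large $L$.

For the second moment, take $b,b'\in\mathcal B$. Let $W\subset\mathbb R^{2r}$ be spanned by the relations of $(b,b')$ of height at most $s$, and put $k=\dim W$. There are finitely many possible $W$. For $s'$ large in terms of $s$, the space $W$ contains no nonzero vector of the form $(n,0)$ or $(0,n')$, since this would give a relation of $b$ or $b'$ of bounded height. Hence both projections of $W$ have dimension $k$. Let $H$ be the first projection. Given $b$ and $W$, there are $O(L^{r-k})$ choices of $b'$.

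On the torus with tangent space $W^\perp$, the function

$$Q(\theta,\theta')=\rho(\theta)\rho(\theta')/\rho_H(\theta)$$

has mean one. Indeed, averaging along $H^\perp\times\{0\}$ leaves $\rho(\theta')$, and this torus projects onto the second factor.

The finite family of functions $Q$ does not depend on $s$. Choose $s$ so that each of them is uniformly within $\eta'/2$ of a polynomial of degree $s$. The argument of Lemma 2(a) gives $\mathbb E\,Q(bt,b't)\le1+\eta'$. By the definition of $E_b$ and (16), the pair $(b,b')$ contributes at most

$$e^{P(D_H+\eta')}(1+\eta')^P\le L^ke^{2\eta'P}$$

to $\mathbb EZ^2$, for large $L$. Therefore $\mathbb EZ^2=O(L^{2r}e^{2\eta'P})$, and $\Pr(Z>0)$ is at least a constant times $e^{-2\eta'P}$.

Finally, let $Y=\min_{b\in\mathcal B}\|\mathbf G_{A_b}-\mathbf G(\xi,\nu)\|$. Changing one pilot changes $Y$ by at most $2S/P$. The bounded differences inequality [16] gives

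$$\Pr(|Y-\mathbb EY|>\eta)\le2e^{-\eta^2P/(2S^2)}.$$

For large $L$, this is smaller than $\Pr(Z>0)\le\Pr(Y\le\eta)$. Hence $\mathbb EY\le2\eta$, and $Y\le3\eta$ with probability tending to one. If $\xi=(0,\dots,S-1)$, all the supports $A_b$ are equally spaced. ■

### B. Worst-Case Supports

As a benchmark, consider a matrix with independent complex Gaussian entries of variance $1/P$ (compare [17]). The image of a fixed unit vector has squared norm at most $\lambda<1$ with probability at most $(\lambda e^{1-\lambda})^P$. The column norms are bounded with high probability. A union bound over $L^S$ supports and a net of fixed mesh therefore gives $\lambda_S\ge\gamma_S(\kappa)-o(1)$ with high probability, where $\gamma_S\in(0,1)$ solves $\gamma-1-\log\gamma=S\kappa$. In particular,

$$\gamma_S(\kappa)\ge\max\{1-\sqrt{2S\kappa},\ e^{-1-S\kappa}\}. \tag{17}$$

*Theorem 3:* Let $S\ge3$.

(a) For $\kappa>1$,
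$$(S\kappa)^{-CS}e^{-2(S-1)\kappa}\le\Lambda_S(\kappa)\le\Lambda_S^{\rm eq}(\kappa)\le(16\pi)^{2(S-1)}e^{-2(S-1)\kappa}.$$
For large $\kappa$, the right side is less than $\gamma_S(\kappa)$.

(b) For all sufficiently small $\kappa$, we have $\Lambda_S(\kappa)<\Lambda_S^{\rm eq}(\kappa)$.

(c) If $S$ is sufficiently large and $\kappa$ is sufficiently small in terms of $S$, then $\Lambda_S(\kappa)\le1-\sqrt{2.08\,S\kappa}<\gamma_S(\kappa)$.

*Proof:* Part (a) follows from Theorems 1 and 2 and (17), since $2(S-1)>S$.

For the other parts, let $g$ be a real trigonometric polynomial on $\mathbb T^r$ with mean zero such that

$$\|g_H\|_2^2\le\dim H\quad\text{for every rational subspace }H. \tag{18}$$

For the density $\rho=1-\beta g$, we have $D_H=\beta^2\|g_H\|_2^2/2+O(\beta^3)$. The error is uniform because there are finitely many $g_H$. By data processing, $D(\pi_*\nu)\le D_H$ for any $\pi$ with row space $H$. Thus $\rho$ is admissible for some $\beta=(1-o(1))\sqrt{2\kappa}$. For any polynomial $f$ with at most $S$ terms and $\|f\|_2=1$, it follows that

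$$1-\Lambda_S(\kappa)\ge\sqrt{2\kappa}\Big(\int g|f|^2-o(1)\Big)\qquad(\kappa\to0). \tag{19}$$

For (b), put

$$h_S=S^{-1/2}\big(1+e(\theta_1)+\dots+e(\theta_{S-1})\big),\qquad u=|h_S|^2-1.$$

The function $u$ has $S(S-1)$ distinct frequencies, each with coefficient $1/S$. A subspace $H$ of dimension $k\le S-1$ splits the frequencies of $h_S$ into cosets of sizes $n_j$ with $\sum(n_j-1)\le k$. Hence $\|u_H\|_2^2\le k(k+1)/S^2\le k/S$. Taking $g=\sqrt S\,u$ and $f=h_S$ in (19) gives

$$1-\Lambda_S(\kappa)\ge(1-o(1))\sqrt{2\kappa(S-1)^2/S}. \tag{20}$$

Now let $f=\sum_{a<S}x_ae(a\theta)$ have unit norm, and put $w_a=|x_a|^2$. Applying Cauchy–Schwarz to each Fourier coefficient of $|f|^2$ produces the weights $S-m$ of [2]:

$$\int(|f|^2-1)^2\le\sum_{a\ne b}(S-|a-b|)w_aw_b\le(S-1)\Big(1-\sum_aw_a^2\Big)\le\frac{(S-1)^2}S.$$

Equality in the last step requires uniform $w$, and then the middle step is strict because $S\ge3$. By compactness, the maximum $V$ of the left side is less than $(S-1)^2/S$. If $D(\nu)\le\kappa$, then (14) gives

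$$\int(1-|f|^2)\,d\nu\le\frac1\beta\Big(\kappa+\log\int e^{\beta(1-|f|^2)}\Big)\le\frac\kappa\beta+\frac{\beta V}2+O(\beta^2).$$

Hence $1-\Lambda_S^{\rm eq}(\kappa)\le\sqrt{2\kappa V}+O(\kappa)$. Comparison with (20) proves (b).

For (c), we use four parallel bursts of equally spaced taps. Let $m=\lfloor S/4\rfloor$, and put

$$F=m^{-1/2}\sum_{a<m}e(a\theta_0),\qquad J=\int|F|^4=\frac{2m^2+1}{3m}.$$

With $u=|h_4|^2-1$, take

$$f=Fh_4,\qquad g=J^{-1/2}\big(|F|^2-1+2|F|^2u\big).$$

To check (18), suppose first that $H$ contains the frequency axis of $\theta_0$. Then $H$ is the direct sum of that axis and a subspace $H'$ of the other three coordinates, and

$$\|g_H\|_2^2\le1+4\|u_{H'}\|_2^2\le1+\dim H'.$$

Otherwise, $H$ meets that axis only at zero, and it meets each of the twelve parallel lines carrying the rest of the spectrum at most once. Each coefficient on these lines is at most $1/(2\sqrt J)$. Thus $\|g_H\|_2^2\le3/J\le1$ for large $S$, and (18) holds. Finally,

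$$\Big(\int g|f|^2\Big)^2=\frac{(5J/2-1)^2}J=\Big(\frac{25}{24}+o(1)\Big)S\qquad(S\to\infty).$$

Since $25/24>1.04$, part (c) follows from (19) and (17). ■

## V. Conclusion

For $N\ge L$ prime or $N\ge L^2$, and $2CS^3\le P\le\log L$, we have determined the best worst-case noise amplification exponent of a pilot pattern up to a relative error $O(S^3/P)$ and the additive term in (12). To this accuracy, random patterns are optimal and equally spaced taps are the worst case. For fixed $S$ and $P$ proportional to $\log L$, we have obtained the exact limiting performance of a random pattern. For $S\ge3$, its worst support is not equally spaced when pilots are plentiful.

We have not shown that the minimizing support is exactly equally spaced for large $\kappa$. Our results also leave open the exponent for $P<2CS^3$, and the range $P>\log L$ when $S$ grows with $L$.

## References

[1] X. He and R. Song, "Pilot pattern optimization for compressed sensing based sparse channel estimation in OFDM systems," in *Proc. IEEE WCSP*, 2010.

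[2] Y.-R. Tsai, C. M. Chu, and H.-Y. Huang, "A novel pilot pattern design criterion for compressed sensing-based sparse channel estimation in OFDM systems," in *Proc. APCC*, 2015.

[3] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[5] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[7] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," arXiv:1903.12135, 2019.

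[8] A. S. Bandeira, M. E. Lewis, and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," *J. Fourier Anal. Appl.*, vol. 24, 2018.

[9] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[10] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[11] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021.

[12] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, vol. 5, no. 4, 1993.

[13] S. Akhtari and J. D. Vaaler, "Lower bounds for Mahler measure that depend on the number of monomials," *Int. J. Number Theory*, vol. 15, 2019.

[14] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

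[15] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *Proc. IEEE FOCS*, 2020.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[17] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Rev.*, vol. 53, 2011.
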